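# An asymptotically sharp restricted isometry threshold for $l_1$-$l_p$ sparse signal reconstruction with $1\le p\le 2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how badly conditioned a sensing matrix may be before $l_1$-minimization under an $l_p$ residual constraint ($1\le p\le2$) fails to reconstruct $s$-sparse signals. Suppose that $L\|x\|_2\le\|Ax\|_p\le U\|x\|_2$ for all $k$-sparse $x$, and let $t=k/s\ge2$. We prove that the infimum of the ratios $U/L$ at which reconstruction can fail is $K_p\sqrt t+O(t^{-1/2})$, uniformly in $p$ and $s$. The constant $K_p$ is given by an explicit one-variable minimization. It satisfies $K_1=1$, $K_2=2$, and $1<K_p<2$ in between. The sufficient condition comes with an error bound for noisy measurements and reduces to two conditions of Cai and Zhang at $p=1$ and $p=2$. We also show that the sharp Euclidean condition of order $2s$ is insufficient for every $p\in[1,2)$ and every $s$.

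*Keywords:* Compressed sensing; $l_1$-norm minimization; $l_p$-norm; Restricted isometry property; Lower bound

## 1. Introduction

In compressed sensing (CS), an $s$-sparse signal $x^0\in\mathbb R^n$ is observed through $b=Ax^0+e$, where $A\in\mathbb R^{m\times n}$, $m<n$, and $e$ is noise. For impulsive noise it is useful to measure the residual in the $l_p$-norm with $1\le p\le2$ (Wen et al., 2017). This gives the $l_1$-$l_p$ problem

$$\min\ \|x\|_1\quad s.t.\quad \|Ax-b\|_p^p\le\epsilon. \tag{1}$$

Zhao, He, Huang, Huang, and Li (2020) designed a smoothing neural network for (1). Their Lemma 2 bounds the reconstruction error by $C_s\epsilon^{1/p}$ when $A$ has the restricted isometry property (RIP) with $\delta_{2s}<\sqrt2-1$. However, its proof replaces the $l_p$-norm by the $l_2$-norm at the first step. For Gaussian matrices this loses a factor $m^{1/p-1/2}$ (see Dirksen, Lecué, & Rauhut, 2018). The loss is avoided if the isometry is measured in the norm of the constraint:

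$$L\|x\|_2\le\|Ax\|_p\le U\|x\|_2\quad\text{for all $k$-sparse }x. \tag{2}$$

How large can $U/L$ be in a guarantee of this kind? The answer limits every network or algorithm that solves (1).

Write $t=k/s$. For $p=2$, Cai and Zhang (2014) proved that $U/L<\sqrt t+\sqrt{t-1}$ suffices, and that this is sharp for $t\ge4/3$. At $t=2$ the condition is $\delta_{2s}<1/\sqrt2$ after scaling, which matches the examples of Davies and Gribonval (2009). Zhang and Li (2018) settled $t<4/3$, and Zhang (2026) treated the matrix LASSO. However, these arguments use Hilbert space identities.

Mixed conditions such as (2) were used by Chartrand and Staneva (2008) for $p\le1$ and by Jacques, Hammond, and Fadili (2011) for $p\ge2$. For $p=1$, in the setting of low-rank matrices, Cai and Zhang (2015) obtained the condition $U/L<\sqrt t$ for integers $t\ge2$. Their argument works for any residual norm, and it is the best condition known to us for $1\le p<2$. Since Euclidean spaces embed almost isometrically in $l_p$, these results leave a gap between $\sqrt t$ and about $2\sqrt t$. We show that neither end is correct when $1<p<2$.

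Our contributions are the following.

1. For $1\le p\le2$ and $t>1$, problem (1) reconstructs every $s$-sparse signal stably if $U/L$ is below an explicit number $\Gamma_p(t)\ge K_p\sqrt{t-1}$ (Theorem 1).
2. For every $s$ and $t\ge2$, reconstruction can fail with $U/L\le K_p\sqrt t+O(t^{-1/2})$ (Theorem 2). The difference between the two bounds therefore tends to zero as $t\to\infty$.
3. At order $2s$ and for each $p\in[1,2)$, the threshold lies below the Euclidean value $1+\sqrt2$ by a margin independent of $s$ (Theorem 3).

Section 2 introduces $K_p$ and a sharp moment inequality. Section 3 proves the recovery guarantee, and Section 4 constructs matrices for which recovery fails. Section 5 gives two examples and Section 6 concludes. The moment inequality is proved in the Appendix.

**Notations.** $\|x\|$ is the Euclidean norm and $q=p/(p-1)$. For an index set $S$, $x_S$ is the restriction of $x$ to $S$, $\mathbf 1_S$ is the indicator vector, and $\Sigma_S=\sum_{i\in S}x_i$. For a random variable, $\|X\|_{L_p}=(E|X|^p)^{1/p}$. We write $z^{\langle c\rangle}=\operatorname{sign}(z)|z|^c$. Throughout, $k>s\ge1$ are integers and $t=k/s$.

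## 2. The threshold and a moment inequality

**Definition 1.** A matrix $A$ *fails at sparsity $s$* if some $s$-sparse $x^0$ is not a solution of (1) with $b=Ax^0$ and $\epsilon=0$. The threshold $\gamma_p(s,k)$ is the infimum of $U/L$ over all matrices with $m<n$ that satisfy (2) with $L>0$ and fail at sparsity $s$.

For $0<r\le1$ and $0<u<1$, let

$$Z=\begin{cases}1/(ru)&\text{with probability }\pi=ru^2/(1+ru^2),\\ -u&\text{with probability }1-\pi,\end{cases}\qquad V=1+Z,\quad W=1-rZ. \tag{3}$$

Then $EZ=0$ and $EZ^2=1/r$, so

$$EV=EW=1,\qquad E(VW)=0. \tag{4}$$

**Definition 2.** Put $K_1=1$. For $1<p\le2$, take $r=p-1$ in (3) and put

$$K_p=\inf_{0<u<1}\|V\|_{L_p}\|W\|_{L_q}. \tag{5}$$

**Lemma 1.** *Let $1\le p\le2$.*

*(1) There is $\beta_p\in[0,1)$, with $\beta_1=0$ and $\beta_2=1/2$, such that every real random variable $X\in L_p$ satisfies*

$$\|EX-\beta_pX\|_{L_p}\le K_p^{-1}\|X\|_{L_p}. \tag{6}$$

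*(2) For every $K>K_p$ there are $D\in(0,1]$ and a random variable $V$ with two values $a_1>a_0\ge1/4$ and mean $1$ such that*

$$\|V\|_{L_p}\le KD,\qquad \|z-\beta V\|_{L_p}\ge D|z|\quad\text{for all }z,\beta\in\mathbb R. \tag{7}$$

*(3) $K_2=2$, and $1<K_p<2$ for $1<p<2$.*

Thus $1/K_p$ is the distance, in operator norm on $L_p[0,1]$, from the expectation to the multiples of the identity. The closest results known to us concern the norm of $X\mapsto X-EX$ (Franchetti, 1990; Móri, 2009), for which two-valued variables are also extremal.

We also need the following decomposition.

**Lemma 2** (Cai & Zhang, 2014, Lemma 1.1)**.** *Let $j\ge0$ be an integer and $\theta>0$. If $\|z\|_\infty\le\theta$ and $\|z\|_1\le j\theta$, then $z$ is a convex combination of finitely many $j$-sparse vectors $v$ with $\operatorname{supp}v\subseteq\operatorname{supp}z$ and $\|v\|_\infty\le\theta$.*

## 3. Recovery guarantee for the $l_1$-$l_p$ problem

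Define

$$\Gamma_p(t)=\frac{K_p}{2}\Big(\sqrt t+\sqrt{t-4\beta_p(1-\beta_p)}\Big). \tag{8}$$

Then $\Gamma_1(t)=\sqrt t$, $\Gamma_2(t)=\sqrt t+\sqrt{t-1}$, and $\Gamma_p(t)\ge K_p\sqrt{t-1}$.

**Theorem 1.** *Let $1\le p\le2$, and let $A$ satisfy (2) with $L>0$ and $U/L<\Gamma_p(t)$. If $x^0$ is $s$-sparse and $\|e\|_p^p\le\epsilon$, then every solution $x^*$ of (1) satisfies*

$$\|x^*-x^0\|\le\frac{2\sqrt2\,\epsilon^{1/p}}{L-U/\Gamma_p(t)}. \tag{9}$$

*In particular, $\gamma_p(s,k)\ge\Gamma_p(t)$.*

**Proof.** We decompose the error as Cai and Zhang (2014) do, and replace their quadratic identity by (6).

Let $h=x^*-x^0\neq0$, and let $S$ index its $s$ largest entries in modulus. Both $x^*$ and $x^0$ are feasible and $\|x^*\|_1\le\|x^0\|_1$. Hence

$$\|Ah\|_p\le2\epsilon^{1/p},\qquad\|h_{S^c}\|_1\le\|h_S\|_1. \tag{10}$$

It follows that $\|h_{S^c}\|^2\le\|h_S\|_1^2/s\le\|h_S\|^2$, so $\|h\|\le\sqrt2\|h_S\|$.

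Put $\tau=t-1$, $\beta=\beta_p$ and $\theta=\|h_S\|_1/(k-s)$. Let $l$ be the number of indices outside $S$ with $|h_i|>\theta$, and let $g$ be the restriction of $h$ to $S$ together with these indices. By (10),

$$l\le k-s,\qquad \|h-g\|_\infty\le\theta,\qquad\|h-g\|_1\le(k-s-l)\theta.$$

Lemma 2 gives a finitely valued random vector $v$ with $Ev=h-g$. The supports of $g$ and $v$ are disjoint and have total size at most $k$. Moreover,

$$\|v\|^2\le(k-s)\theta^2\le\|g\|^2/\tau. \tag{11}$$

Consider the matrix

$$H=\begin{pmatrix}1-\beta&\sqrt\tau\\0&\beta\end{pmatrix}.$$

Its singular values have sum $\sqrt t$ and difference $\sqrt{t-4\beta(1-\beta)}$. The larger one is therefore $\sigma=\Gamma_p(t)/K_p$, and $\sigma\ge\beta$. Since $H^TH$ has positive entries, it has a top eigenvector $(w,\tau^{-1/2})^T$ with $w>0$.

Put $\rho=1+(1-\beta)w\ge1$. Then $\rho^2+\beta^2/\tau=\sigma^2(w^2+1/\tau)$, and (11) gives

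$$\|\rho g+\beta v\|^2-\sigma^2\|v-wg\|^2=(\sigma^2-\beta^2)\big(\|g\|^2/\tau-\|v\|^2\big)\ge0. \tag{12}$$

Let $X=A(v-wg)$. Then $EX=Ah-(1+w)Ag$, so

$$EX-\beta X=Ah-A(\rho g+\beta v).$$

Apply (6) to each coordinate of $X$ and add the $p$th powers. It follows that some realization of $v$ satisfies $\|EX-\beta X\|_p\le\|X\|_p/K_p$. For this realization, put $z=\rho g+\beta v$. By (2) and (12),

$$L\|z\|\le\|Az\|_p\le\|Ah\|_p+\frac U{K_p}\|v-wg\|\le\|Ah\|_p+\frac{U}{\Gamma_p(t)}\|z\|.$$

Since $\|z\|\ge\|g\|\ge\|h_S\|\ge\|h\|/\sqrt2$, inequality (9) follows from (10). □

## 4. Sensing matrices for which recovery fails

As in the Euclidean examples of Davies and Gribonval (2009) and Cai and Zhang (2014), our null vectors have two nonzero levels. We split the coordinates into sets $S$, $T$ and $R$, with $|S|=s$. The set $R$ serves only to make the system underdetermined. The next lemma allows us to work with seminorms instead of matrices.

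**Lemma 3.** *Let $1\le p\le2$, and let $h$ be supported on $S\cup T$ with $\|h_S\|_1=\|h_T\|_1>0$. Fix finitely many matrices $B_i$ with $B_ih_{S\cup T}=0$ and numbers $c_i\ge0$. Put*

$$N(x)^p=\sum_i\big(\|B_ix_{S\cup T}\|^2+c_i\|x_R\|^2\big)^{p/2}.$$

*Suppose that $L>0$ and $L\|x\|\le N(x)\le U\|x\|$ for every finite $R$ and every $k$-sparse $x$. Then $\gamma_p(s,k)\le U/L$.*

**Proof.** Fix $\zeta\in(0,1)$. We use two standard facts.

- There is a matrix $G$ with $O_\zeta(k\log|R|)$ rows such that $\|z\|\le\|Gz\|\le(1+\zeta)\|z\|$ for all $k$-sparse $z\in\mathbb R^R$ (Baraniuk, Davenport, DeVore, & Wakin, 2008).
- For $1\le p\le2$, the space $l_2^d$ embeds linearly in $l_p^{O_\zeta(d)}$ with distortion at most $1+\zeta$ (Figiel, Lindenstrauss, & Milman, 1977).

Embed each vector $(B_ix_{S\cup T},\sqrt{c_i}\,Gx_R)$ in this way and stack the results. This gives a matrix $A$ with $Ah=0$ and $N(x)\le\|Ax\|_p\le(1+\zeta)^2N(x)$ on $k$-sparse vectors. It has $O(\log|R|)$ rows as $|R|\to\infty$, so $m/n$ can be made arbitrarily small.

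Now multiply the columns in $T$ by $1+\zeta$. The vectors $h_S$ and $-h_T/(1+\zeta)$ have the same measurements, and the second has smaller $l_1$-norm. The new matrix therefore fails at sparsity $s$, with ratio at most $(1+\zeta)^3U/L$. Let $\zeta\to0$. □

**Theorem 2.** *For $1\le p\le2$ and all integers $k>s\ge1$,*

$$K_p\sqrt{t-1}\le\gamma_p(s,k)\le K_p\sqrt{t+48}\,\Big(\frac{t+1}{t-1}\Big)^{3/2}. \tag{13}$$

*Consequently, there is an absolute constant $C$ such that $|\gamma_p(s,k)-K_p\sqrt t|\le C/\sqrt t$ whenever $t\ge2$.*

**Proof.** The left inequality follows from Theorem 1. For the right one, fix $K>K_p$ and take $V,a_0,a_1,D$ from Lemma 1(2). Let $\pi=P(V=a_1)$.

*Construction.* Choose $|T|=\lceil k/\pi\rceil$, and put $\pi'=k/|T|$ and $\vartheta=\pi'/\pi$. Then

$$1\le\vartheta^{-1}\le1+1/k\le1+1/t.$$

Let $V'$ equal $a_1$ with probability $\pi'$ and $a_0$ otherwise. Its mean $\bar a$ lies in $[\vartheta,1]$, and $\|V'\|_{L_p}\le\|V\|_{L_p}$. Each value has at least $\vartheta$ times its former probability, so (7) gives

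$$\|z-\beta V'\|_{L_p}\ge\vartheta D|z|\quad\text{for all }z,\beta. \tag{14}$$

Let $h=\mathbf 1_S+(s/|T|)\mathbf 1_T$, and let $P$ be the orthogonal projection onto $h^\perp$. For $i\in T$ define

$$y_i=k(a_1-a_0)x_i+a_0\Sigma_T-\bar a\Sigma_S,\qquad N(x)^p=\frac1{|T|}\sum_{i\in T}\big(y_i^2+2s\|Px\|^2\big)^{p/2}. \tag{15}$$

At $x=h$ we have $y_i=s(\pi'(a_1-a_0)+a_0-\bar a)=0$. Hence $N$ has the form required in Lemma 3.

Let $x$ be a $k$-sparse unit vector, and choose $I\subseteq T$ with $|I|=k$ containing the support of $x_T$.

*Upper estimate.* Put $c=a_0\Sigma_T-\bar a\Sigma_S$. The Cauchy–Schwarz inequality gives $c^2\le a_0^2k+s$. Since $a_0\ge1/4$,

$$\sqrt{c^2+2s}\le a_0\sqrt{k+48s}.$$

Outside $I$ we have $y_i=c$. On $I$, the triangle inequality gives

$$\Big(\frac1k\sum_{i\in I}(y_i^2+2s)\Big)^{1/2}\le(a_1-a_0)\sqrt k+\sqrt{c^2+2s}\le a_1\sqrt{k+48s}.$$

Using $\|Px\|\le1$ and the concavity of $z\mapsto z^{p/2}$, we obtain

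$$N(x)\le\|V'\|_{L_p}\sqrt{k+48s}\le KD\sqrt{s(t+48)}. \tag{16}$$

*Lower estimate.* Regard $y$ as a random variable on $T$ with the uniform measure. Replacing its entries on $I$ by their average does not increase its $L_p$-norm. The result has the distribution of $\Sigma_TV'-\bar a\Sigma_S$. Thus (14) gives $\|y\|_{L_p}\ge\vartheta^2D|\Sigma_S|$.

By the reverse Minkowski inequality for the exponent $p/2\le1$, and since $\vartheta^2D\le1$,

$$N(x)^2\ge\|y\|_{L_p}^2+2s\|Px\|^2\ge\vartheta^4D^2s\big(\Sigma_S^2/s+2\|Px\|^2\big). \tag{17}$$

Let $\phi$ be the angle between $\mathbf 1_S$ and $h$, so that $\sin^2\phi=s/(s+|T|)\le1/(t+1)$. On the plane spanned by these vectors, the quadratic form in parentheses has trace $3$ and determinant $2\cos^2\phi$. Its smaller eigenvalue $\ell\le1$ satisfies $(1-\ell)(2-\ell)=2\sin^2\phi$. Hence

$$\ell\ge1-2\sin^2\phi\ge\frac{t-1}{t+1}.$$

The orthogonal complement of the plane is an eigenspace with eigenvalue $2$. Also $\vartheta^2\ge t^2/(t+1)^2\ge(t-1)/(t+1)$. Therefore

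$$N(x)\ge D\sqrt s\,\Big(\frac{t-1}{t+1}\Big)^{3/2}. \tag{18}$$

Combine (16), (18) and Lemma 3, and let $K\downarrow K_p$. The last assertion follows from (13) and $K_p\le2$. □

For $p<2$, Theorem 2 places the threshold below the Euclidean one when $t$ is large. The next result shows that they already differ at the order $2s$ used by Zhao et al. (2020).

**Theorem 3.** *For every $p\in[1,2)$,*

$$\sup_{s\ge1}\gamma_p(s,2s)<1+\sqrt2.$$

**Proof.** Let $|T|=3s$ and $h=\mathbf 1_S+\frac13\mathbf 1_T$. Put $y_i=x_i-\Sigma_S/(3s)$ for $i\in T$, and define

$$\begin{aligned}Q(x)&=\|y\|^2+\tfrac13\|x_S-(\Sigma_S/s)\mathbf 1_S\|^2+\tfrac12\|x_R\|^2\\&=\tfrac13\|x_S\|^2+\|x_T\|^2+\tfrac12\|x_R\|^2-\tfrac{2}{3s}\Sigma_S\Sigma_T,\\ B(x)&=(3s)^{1/2-1/p}\|y\|_p.\end{aligned}$$

Both vanish at $h$, and $B$ is a seminorm with $B(x)\le\|y\|\le2\|x\|$. We apply Lemma 3 to $N^p=Q^{p/2}+\eta B^p$ for a small $\eta>0$.

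*Extreme values of $Q$.* Let $x$ be a $2s$-sparse unit vector, and put $\xi=\|x_S\|$ and $\nu=\|x_T\|$. Choose $I\subseteq S$ and $J\subseteq T$ containing the supports of $x_S$ and $x_T$, with $|I|=l$ and $|J|=2s-l$. Then $\Sigma_S\Sigma_T=\omega s\xi\nu$, where

$$\omega=\cos\angle(x_S,\mathbf 1_I)\,\cos\angle(x_T,\mathbf 1_J)\,\frac{\sqrt{l(2s-l)}}s\in[-1,1]. \tag{19}$$

If $\xi\nu=0$, take $\omega=0$. We have

$$Q(x)=\tfrac13\xi^2+\nu^2-\tfrac23\omega\xi\nu+\tfrac12(1-\xi^2-\nu^2).$$

On the compact set $\xi,\nu\ge0$, $\xi^2+\nu^2\le1$, $|\omega|\le1$, this function has extreme values $\lambda_\pm=(2\pm\sqrt2)/3$. The minimum occurs only at $\omega=1$ and the unit vector $(\xi,\nu)\propto(1,\sqrt2-1)$. The maximum occurs only at $\omega=-1$ and the unit vector $(\xi,\nu)\propto(\sqrt2-1,1)$.

Let $\mathcal E_-$ and $\mathcal E_+$ consist of the unit vectors proportional, respectively, to

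$$\mathbf 1_S+(\sqrt2-1)\mathbf 1_{J'}\quad\text{and}\quad(1-\sqrt2)\mathbf 1_S+\mathbf 1_{J'},\qquad J'\subseteq T,\ |J'|=s.$$

If $Q(x)\to\lambda_\pm$, then $(\xi,\nu,\omega)$ tends to the corresponding extreme point. By (19), $l/s\to1$ and both cosines tend to $1$ in modulus. Hence

$$Q(x)\to\lambda_\pm\ \Longrightarrow\ \operatorname{dist}(x,\mathcal E_\pm)\to0,\quad\text{uniformly in $s$ and $R$.} \tag{20}$$

*Values of $B$ on $\mathcal E_\pm$.* On these sets $\|y\|^2=\lambda_\pm$, and $y$ is constant on $J'$ and on $T\setminus J'$. The ratio of the two moduli is $d=3\sqrt2-4$ on $\mathcal E_-$, and $3\sqrt2+4=2/d$ on $\mathcal E_+$. So $J'$ carries the fraction $f=d^2/(d^2+2)<1/2$ of $\|y\|^2$ on $\mathcal E_-$, and the fraction $1-f$ on $\mathcal E_+$. It follows that $B^p=\lambda_\pm^{p/2}\kappa_\pm$ on $\mathcal E_\pm$, where

$$\begin{aligned}\kappa_-&=3^{p/2-1}\big(f^{p/2}+2^{1-p/2}(1-f)^{p/2}\big),\\ \kappa_+&=3^{p/2-1}\big((1-f)^{p/2}+2^{1-p/2}f^{p/2}\big).\end{aligned}$$

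Since $p<2$ and $f<1/2$, we have $\kappa_->\kappa_+$.

*Perturbation.* At a minimizer of $N$ over the $2s$-sparse unit vectors, $Q^{p/2}\le\lambda_-^{p/2}+4\eta$. At a maximizer, $Q^{p/2}\ge\lambda_+^{p/2}-4\eta$. By (20) and the Lipschitz bound on $B$,

$$\frac{\max N^p}{\min N^p}\le\Big(\frac{\lambda_+}{\lambda_-}\Big)^{p/2}\frac{1+\eta\kappa_++o(\eta)}{1+\eta\kappa_--o(\eta)}\qquad(\eta\to0),$$

uniformly in $s$ and $R$. Here $\lambda_+/\lambda_-=(1+\sqrt2)^2$. For a small $\eta$ depending only on $p$, the last fraction is bounded by a constant less than $1$. Lemma 3 completes the proof. □

## 5. Examples

**Example 1.** Let $p=1$ and $s=1$. For $m>2k$, take the $m\times(m+1)$ matrix $A=[-\frac1m\mathbf 1,\ I_m]$. Every $k$-sparse $x$ satisfies

$$(1-2k/m)\|x\|_1\le\|Ax\|_1\le\|x\|_1.$$

Hence (2) holds with $L=1-2k/m$ and $U=\sqrt k$. The vector $(1,\frac1m,\dots,\frac1m)^T$ lies in the kernel, so $A$ fails once its identity block is multiplied by any factor greater than $1$. Letting $m\to\infty$ and using Theorem 1 gives $\gamma_1(1,k)=\sqrt k$. Thus, for each integer $t\ge2$, the bound $\sqrt t$ is the best one valid for all $s$ when $p=1$.

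**Example 2.** Let $p=3/2$. Numerical evaluation of (5) gives $u\approx0.37$ and $K_p\approx1.62$, and (22) below gives $\beta_p\approx0.40$. At order $2s$, Theorem 1 allows ratios up to $\Gamma_p(2)\approx1.97$, compared with the earlier $\sqrt2\approx1.41$. These rounded values are not used in any proof.

## 6. Conclusions

For $1\le p\le2$ and $t\ge2$, the mixed restricted isometry threshold of the $l_1$-$l_p$ problem is $K_p\sqrt t$ up to an additive error $O(t^{-1/2})$. The same two-valued random variable determines the recovery guarantee and the matrices that defeat it. For $p<2$ the Euclidean condition is insufficient even at order $2s$.

We have not determined the exact threshold at a fixed $t$ for $1<p<2$, nor for $p=1$ with $s>1$. These cases are left for future work.

## Appendix

**Proof of Lemma 1.** By (4) and Hölder's inequality, every pair in (3) satisfies

$$|z|=|E[W(z-\beta V)]|\le\|W\|_{L_q}\|z-\beta V\|_{L_p}. \tag{21}$$

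So the second inequality in (7) holds with $D=1/\|W\|_{L_q}\le1$.

For $p=1$, inequality (6) is $|EX|\le E|X|$. For part (2), take $u=1/2$ and small $r>0$. Then $\|V\|_{L_1}=1$ and $\|W\|_{L_\infty}=1+r/2$.

For $p=2$, we have $\|V\|_{L_2}=\|W\|_{L_2}=\sqrt2$ for all $u$, and $\|EX-X/2\|_{L_2}=\|X\|_{L_2}/2$. Take $u=1/2$ for part (2).

From now on let $1<p<2$ and $r=p-1$. Write

$$a_1=1+\frac1{ru},\qquad a_0=1-u,\qquad M=EV^p,\qquad M'=E|W|^q.$$

*Step 1: choice of $u$.* By (4), $V$ and $W$ form an orthogonal basis of the functions on the two-point space. The variable $1-W^{\langle1/r\rangle}/M'$ is orthogonal to $W$, and $1-V^r/M$ is orthogonal to $V$. Hence there are numbers $\beta,\beta'$ with

$$1-\beta V=W^{\langle1/r\rangle}/M',\qquad 1-\beta'W=V^r/M. \tag{22}$$

Evaluate the first identity where $V=a_1$ and $W=-a_0/u$, and the second where $V=a_0$ and $W=1+ru$. This shows that $\beta>0$ and

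$$\Delta(u):=(1+ru)(\beta'-\beta)=1-ru-\frac{a_0^r}{M}-\frac{ru\,(a_0/u)^{1/r}}{M'}.$$

As $u\to0$, we have $M\to1$ and $M'\sim ru^{1-1/r}$. Therefore $\Delta(u)\to-1$.

Now take $u=3/4$, so $a_0=1/4$. Since $(a_0/u)^{1/r}\le a_0/u$,

$$\Delta\ge1-r+ra_0-a_0^r/M-ra_0/M'. \tag{23}$$

If $r\le1/2$, then $M,M'>1$ gives $\Delta>1-r-4^{-r}\ge0$, by convexity of $4^{-r}$.

Suppose that $r>1/2$. Then $M'\ge(EW^2)^{q/2}\ge1+r$. Since $V\le a_1\le(1+1/r)/u$, we also have

$$M\ge a_1^{r-1}EV^2\ge u^{1-r}(1+1/r)^r\ge u^{1-r}(1+r).$$

The last step uses $(1+r)^{1-r}r^r\le1$, which follows from the weighted arithmetic–geometric mean inequality. That inequality also gives $a_0^ru^{r-1}\le ra_0+(1-r)/u$. Substituting in (23),

$$(1+r)\Delta\ge(1-r)\Big(1+r-ra_0-\frac1u\Big)=(1-r)\Big(\frac{3r}4-\frac13\Big)>0.$$

By continuity, $\beta=\beta'$ for some $u\in(0,3/4)$. Fix this $u$, so that $a_0>1/4$. Put $K_*=\|V\|_{L_p}\|W\|_{L_q}$, and note that $K_*^p=M(M')^r$.

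*Step 2: a pointwise inequality.* We claim that, for all real $v$,

$$F(v):=\frac{|v|^p}M-(M')^r|1-\beta v|^p-p(v-1)\ge0. \tag{24}$$

By (22), $(M')^r(1-\beta V)^{\langle r\rangle}=W$ and $V^r/M=1-\beta W$. Hence

$$\begin{aligned}F'(V)&=p\,(1-\beta W+\beta W-1)=0,\\F(V)&=V(1-\beta W)-W(1-\beta V)-pZ=V-W-pZ=0.\end{aligned}$$

So $F$ and $F'$ vanish at $a_0$ and $a_1$. By Rolle's theorem, $F'$ has a third zero between them.

The function $F'$ is continuous. For $v\ne0,1/\beta$,

$$F''(v)=\frac{pr}M\big(|v|^{r-1}-\beta^2K_*^p|1-\beta v|^{r-1}\big).$$

This has the sign of $|1/v-\beta|-c$, where $c=(\beta^2K_*^p)^{1/(1-r)}$.

If $c\ge\beta$, then $F'$ strictly increases and then strictly decreases on $(0,\infty)$. It would have at most two positive zeros, a contradiction. Thus $c<\beta$, which is equivalent to $\beta<1/K_*$.

Consequently, $F'$ strictly decreases on $[1/(\beta+c),1/(\beta-c)]$ and strictly increases on each of the two remaining half-lines. It has three distinct zeros, so its signs are $-,+,-,+$. The minimum of $F$ is therefore $F(a_0)=F(a_1)=0$. This proves (24).

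*Step 3: conclusion.* If $EX=1$, taking expectations in (24) gives

$$\|EX-\beta X\|_{L_p}\le\|X\|_{L_p}/K_*. \tag{25}$$

By homogeneity, (25) holds whenever $EX\ne0$. The case $EX=0$ follows by adding a constant and letting it tend to zero.

Apply (25) and (21), with $z=1$, to the pair (3) for any other value of $u$. They give $\|V\|_{L_p}\|W\|_{L_q}\ge K_*$. Hence $K_*=K_p$, and strict Jensen's inequality gives $K_p>1$.

Part (1) now holds with $\beta_p=\beta<1/K_p<1$. Part (2) follows from (21) at the chosen $u$. Finally, a constant $X$ in (25) gives $1-\beta\le1/K_p$. Adding $\beta<1/K_p$ yields $K_p<2$. □
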